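# When Does the NAG-GS Flow Accelerate? The Relaxation Time on Every One-Dimensional Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer NAG-GS discretizes an accelerated Stochastic Differential Equation (SDE). Its authors gave numerical evidence that it outpaces the stochastic gradient flow on non-convex functions of one variable. After a change of variables, this SDE is the kinetic Langevin dynamics. We determine its $L^2$ relaxation time, up to universal constants, for every smooth confining potential on the line and every friction. No convexity, bound on derivatives or limiting regime is assumed. The formula has two explicit terms: one measures trapping in wells, and the other counts the barriers between which a particle loses one unit of energy. It is the kinetic counterpart of Muckenhoupt's criterion for the gradient flow. We deduce a necessary and sufficient condition for square-root acceleration, with sharp quantitative bounds. In particular, acceleration can survive arbitrarily many, arbitrarily deep sharp minima. The formula extends to separable objectives with dimension-free constants.

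## 1 Introduction

On a quadratic objective, momentum replaces the relaxation time of the gradient flow by its square root. Leplat et al. (2022) build NAG-GS on this fact, starting from the flow of Luo & Chen (2021). Their theory covers quadratics, while their Appendix B reports faster convergence to stationarity for a non-convex scalar function. This raises a question: *for which non-convex landscapes does the accelerated SDE accelerate, and by how much?*

For the gradient flow on the line, the relaxation time has been known up to constants since Muckenhoupt (1972). For the accelerated flow, the matching bounds that we know of require convexity or near-convexity, or concern a fixed potential in a limiting regime. We give such a formula for all confining potentials on the line.

**Main contributions:**

- We compute the relaxation time for every potential and every friction, up to universal constants (Theorem 1).
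- We prove that square-root acceleration holds exactly when every well satisfies one elementary inequality. We also find the exact range of the loss when it fails (Theorem 2).
- We exhibit accelerated landscapes that are arbitrarily far from convex, and landscapes whose relaxation time grows as a fractional power of the friction.

**Organization:**

- Section 1.1 collects notation and background.
- Section 2 presents the model and the theorems, which are proved in Appendix A.
- Section 3 evaluates the formula on four classes of landscapes.

### 1.1 Preliminaries

We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Infinite values are allowed. Throughout,

$$U\in C^\infty(\mathbb R),\qquad U(x)\to\infty\ \text{ as } |x|\to\infty,\qquad \int e^{-U}dx=1. \tag{1}$$

Let $\nu=e^{-U}dx$ and let $m$ be its median. The Poincaré constant $C_P$ is the best constant in $\operatorname{Var}_\nu h\le C_P\int |h'|^2d\nu$. It is the relaxation time of the stochastic gradient flow $dx=-U'(x)dt+\sqrt2\,dW$. Muckenhoupt's criterion (Muckenhoupt, 1972; Bobkov & Götze, 1999) states that

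$$C_P\asymp \sup_{x<m}\ \nu(-\infty,x)\int_x^m e^U+\sup_{y>m}\ \nu(y,\infty)\int_m^y e^U. \tag{2}$$

The standard Gaussian measure has Poincaré constant one.

We also use the following theorem of Wei (2021). Let $\mathcal L$ generate a strongly continuous contraction semigroup on a complex Hilbert space. If $\|(\mathcal L-i\omega)g\|\ge\Psi\|g\|$ for all $\omega\in\mathbb R$ and all $g$ in its domain, then

$$\|e^{t\mathcal L}\|\le e^{\pi/2-\Psi t}. \tag{3}$$

## 2 Model and Theory

### 2.1 The accelerated flow

With constant parameters $\gamma,\sigma>0$ and $\mu\ge0$, the SDE behind NAG-GS is

$$dx=(v-x)\,dt,\qquad dv=\tfrac{\mu}{\gamma}(x-v)\,dt-\tfrac1\gamma f'(x)\,dt+\sigma\,dW .$$

Set

$$T=\frac{\gamma^2\sigma^2}{2(\gamma+\mu)},\qquad U=\frac fT+\text{const},\qquad p=\sqrt{\frac\gamma T}\,(v-x),\qquad \eta=\frac{\gamma+\mu}{\sqrt{\gamma T}}.$$

Taking $t\sqrt{T/\gamma}$ as the new time gives the kinetic Langevin equation

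$$dx=p\,dt,\qquad dp=-U'(x)\,dt-\eta p\,dt+\sqrt{2\eta}\,dW. \tag{4}$$

Its stationary law is the classical Gibbs measure $\rho=\nu\otimes\mathcal N(0,1)$, with density proportional to $e^{-H}$, where $H=U(x)+p^2/2$. At a given temperature $T$, the hyperparameters can produce any friction $\eta>0$.

Norms and inner products are those of $L^2(\rho)$. The semigroup $P_t$ of (4) has generator

$$\mathcal L=\Lambda-\eta\,\mathcal O,\qquad \Lambda=p\,\partial_x-U'\partial_p,\qquad \mathcal O=-\partial_p^2+p\,\partial_p .$$

For smooth $U$, the space $C_c^\infty(\mathbb R^2)$ is a core for $\mathcal L$ (Helffer & Nier, 2005, Section 5.2). We study the relaxation time and its optimally tuned value,

$$\tau(\eta)=\inf\Big\{t:\ \|P_tg\|\le\tfrac12\|g\|\ \text{ whenever } \textstyle\int g\,d\rho=0\Big\},\qquad \tau_*=\inf_{\eta>0}\tau(\eta).$$

Over each time interval of length $\tau(\eta)$, the $\chi^2$-divergence to $\rho$ falls by at least a factor of four.

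### 2.2 Wells and barriers

For $n\in\mathbb Z$, let

$$\Omega_n=\{U<n\},\qquad w_n(x)=\sqrt{1+(n-U(x))_+}\,.$$

The weight $w_n$ is comparable to the speed of a particle of energy $n$, bounded below by the thermal speed. Note that $1\le w_n\le w_{n+1}\le\sqrt2\,w_n$.

**Wells.** A *well of level $n$* is a connected component $I$ of $\Omega_n$. It is a bounded open interval with $U=n$ at both endpoints. Its *conductance* is

$$c(I)=e^{-n}\int_I w_n\,dx .$$

Call $I$ *light* if $\nu(I)\le\frac12$, and *heavy* otherwise. Put $S(I)=I$ for a light well and $S(I)=\mathbb R\setminus I$ for a heavy one. With $I$ and $I'$ ranging over the wells of all levels, define

$$a=1+\sup_I\frac{\nu(S(I))}{c(I)},\qquad A=1+\sup_I\frac1{\nu(S(I))}\sum_{I':\,S(I')\subseteq S(I)}\frac{\nu(S(I'))^2}{c(I')}. \tag{5}$$

Neither number depends on the friction.

**Barriers.** The distance

$$d_n(x,y)=\eta\,\Big|\int_x^y w_n\Big|$$

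measures the energy lost to friction between $x$ and $y$ at level $n$. For $x\le y$, let $N_n(x,y)$ be the largest number of points of $[x,y]\cap\{U\ge n\}$ whose pairwise $d_n$-distances are at least one. Define

$$R(x,y)=\sum_{n\in\mathbb Z}e^nN_n(x,y),\qquad B(\eta)=\sup_{x\le y}\ \min\{\nu(-\infty,x),\nu(y,\infty)\}\,R(x,y). \tag{6}$$

Thus barriers that a particle can clear in a single flight are counted only once.

### 2.3 Convergence analysis of the non-convex case

**Theorem 1.** *For every $U$ satisfying (1) and every $\eta>0$,*

$$\boxed{\ \tau(\eta)\asymp\frac A\eta+B(\eta).\ }$$

*In particular, (4) converges exponentially in $L^2(\rho)$ if and only if $A$ and $B(\eta)$ are finite.*

**Theorem 2.** *For every $U$ satisfying (1), we have $a\le A\lesssim a^2$. With $\ell=1+\log a$,*

$$\frac A\eta+\eta C_P\ \lesssim\ \tau(\eta)\ \lesssim\ \frac A\eta+a\ell^{3/2}\sqrt{C_P}+a\ell^2\,\eta C_P. \tag{7}$$

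*Consequently,*

$$\sqrt A\,\sqrt{C_P}\ \lesssim\ \tau_*\ \lesssim\ A\,(1+\log A)^{3/2}\sqrt{C_P}. \tag{8}$$

*Both bounds in (8) are attained up to constants for arbitrarily large $A$.*

A family of potentials with finite $C_P$ therefore has square-root acceleration, $\tau_*=O(\sqrt{C_P})$, **if and only if** there is a constant $C$ such that every well $I$, of every level $n$, satisfies

$$\min\{\nu(I),1-\nu(I)\}\le C\,e^{-n}\int_I\sqrt{1+n-U}\,dx .$$

**Remark 1 (Tuning).** The function $B$ is nondecreasing. Keeping every second point of a separated set shows that $B(2\eta)\le2B(\eta)$. Hence, when $A$ and $B$ are finite, the friction $\eta_*=\sup\{\eta:\eta B(\eta)\le A\}$ is optimal up to a universal factor, and $\tau_*\asymp A/\eta_*$.

**Remark 2 (Separable objectives).** If $U(x)=\sum_iU_i(x_i)$ in orthonormal coordinates on $\mathbb R^d$, the semigroup is a tensor product. Its norm on centered functions is the largest of the corresponding norms of its factors. Thus $\tau(\eta)\asymp\max_i\{A_i/\eta+B_i(\eta)\}$, with constants independent of $d$.

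The proof proceeds as follows:

- Appendix A.1 reduces the relaxation time to a static inequality in phase space.
- Appendix A.2 shows that this inequality is equivalent to a Poincaré inequality for a *reversible* ladder with rungs $\Omega_n$. All derivatives of $U$ disappear at this step.
- Appendices A.3 and A.4 compute the Poincaré constant of the ladder, which proves Theorem 1.
- Appendix A.5 proves the inequalities of Theorem 2. Their sharpness is shown in Section 3.2.

## 3 Examples

Let $a_n$ be the supremum of $\nu(S(I))/c(I)$ over the wells of level $n$, or zero if there are none. Lemma 5 in Appendix A.5 gives, for every integer $n_0$,

$$A\lesssim\sum_{n\le n_0}a_n+\Big(1+\sup_{n>n_0}a_n\Big)^2. \tag{9}$$

### 3.1 Many deep, sharp minima

**Proposition 1.** *Let $U$ satisfy (1), and suppose $e^{-U}=\omega e^{-V}$ with $V:\mathbb R\to\mathbb R$ convex. Assume that $\omega$ is a Muckenhoupt $A_1$ weight: $\int_J\omega\le Q|J|\min_J\omega$ for every compact interval $J$. Then $a\le1+eQ$. Hence $\tau(\eta)$ is comparable to $1/\eta+\eta C_P$, with constants depending only on $Q$.*

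*Proof.* Let $I$ be a well of level $n$. If an endpoint $z$ satisfies $V(z)\le\inf_IV+1$, then

$$\nu(I)\le e^{1-V(z)}Q|I|\,\omega(z)=eQ|I|e^{-n}\le eQ\,c(I).$$

Otherwise, convexity forces $V$ to grow with slope at least $1/|I|$ beyond both endpoints. At the right endpoint $z$, integration by parts and the bound $\int_z^{z+r}\omega\le Qr\,\omega(z)$ give

$$\nu(z,\infty)\le e^{-V(z)}\int_0^\infty\omega(z+r)e^{-r/|I|}dr\le Q|I|e^{-n}.$$

The left tail obeys the same bound, so $1-\nu(I)\le2Q\,c(I)$. The last assertion follows from Theorem 2. ∎

The choice $\omega=1$ recovers the convex case. The condition on $\omega$ is preserved, with the same $Q$, by translations, dilations and positive linear combinations. It holds for the standard $A_1$ weight $(1+x^2)^{-1/4}$. Therefore, for smooth convex confining $V$, the potentials

$$U(x)=V(x)-\log\Big(1+\sum_{i=1}^N\frac{\alpha_i}{(\varepsilon_i^2+(x-x_i)^2)^{1/4}}\Big)+\text{const},\qquad \alpha_i,\varepsilon_i>0,$$

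satisfy $\tau_*\asymp\sqrt{C_P}$ with **universal** constants. The number, positions and depths of their local minima are unrestricted. So are their negative curvature and their uniform distance from the convex functions.

### 3.2 A double well: sharpness of Theorem 2

Let $M$ be a large integer and let $e^{-M}\le\beta\le M^{3/2}$. Choose an even $U$ satisfying (1) such that:

- $U=M$ on $[0,\beta]$, and $U$ is nonincreasing on $[0,\beta+e^{-M}]$;
- beyond $\beta+e^{-M}$, the function $U$ is increasing and $U(x)=x-\beta+O(1)$.

For $n$ between a large constant and $M$, there are two wells, each with $\nu(I)\asymp1$ and $c(I)\asymp e^{-n}n^{3/2}$. At all other levels $a_n\lesssim1$, and only $O(1)$ lower levels contain wells. By (9) and $A\ge a$, we get $A\asymp e^MM^{-3/2}$. By (2), $C_P\asymp\beta e^M$.

The set $\{U\ge n\}\cap[0,y]$ consists of at most two intervals, on which $w_n=1$. Summing over $n$ gives

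$$R(0,y)\lesssim e^M(1+\eta\beta)+(1+\eta)e^{(y-\beta)_+}.$$

Also $R(0,\beta)\gtrsim e^M(1+\eta\beta)$, and $\nu(y,\infty)\asymp e^{-(y-\beta)_+}$ for $y\ge0$. Hence $B(\eta)\asymp e^M(1+\eta\beta)$, and

$$\tau(\eta)\asymp e^M\Big(\frac1{\eta M^{3/2}}+1+\eta\beta\Big).$$

These are the three friction regimes of Kramers (1940). In particular, $\tau_*\asymp e^M$ and $\tau_*/\sqrt{C_P}\asymp e^{M/2}\beta^{-1/2}$. This ratio is of order $\sqrt A$ at $\beta=M^{3/2}$, and of order $A(\log A)^{3/2}$ at $\beta=e^{-M}$. Thus the whole range allowed by (8) occurs.

### 3.3 The two-pits function

Leplat et al. test $f(x)=(2\log\cosh x-5)^2/50$. It has two nondegenerate zeros separated by a nondegenerate maximum $f(0)=1/2$. For $T\le1$, Laplace's method and (2) give $e^{U(0)}\asymp\sqrt T\,e^{1/(2T)}$ and $C_P\asymp Te^{1/(2T)}$. Taking $x=y=0$ in (6) yields

$$\tau_*\gtrsim\sqrt T\,e^{1/(2T)}.$$

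As Kramers' theory predicts, at a given temperature no tuning improves the exponential factor on this function.

### 3.4 Fractional powers of the friction

Let $Z\subset[0,1]$ be a finite set with smallest gap $\delta$, and let $M$ be large. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $Z$ and supported within distance $e^{-M}\delta$ of $Z$. Set $U=x^2/2+M\chi+\text{const}$. Write $\mathcal P(r)$ for the largest size of an $r$-separated subset of $Z$. Then

$$\tau(\eta)\asymp e^M\,\mathcal P\big(1/(\eta\sqrt M)\big)\qquad\text{for }1\le\eta\le\min\{e^M,1/(\delta\sqrt M)\}.$$

To see this, put $r=1/(\eta\sqrt M)\ge\delta$. We have $a_n\lesssim e^n$ at every level, and $a_n\lesssim1$ above level $M+O(1)$. So (9) gives $A/\eta\lesssim e^M$.

The Gaussian tails and the levels $n\le O(1)$ contribute $O(1+\eta)$ to $B$. At the remaining levels, $\{U\ge n\}\cap[-1,2]$ lies in the support of $\chi$ and is empty above level $M+O(1)$. Since $w_n\lesssim\sqrt M$ there, $N_n(-1,2)\lesssim\mathcal P(r)$. Conversely, at a level $n=M-O(1)$ with $Z\subset\{U\ge n\}$, we have $w_n\asymp\sqrt M$ on at least half of each gap of $Z$. Thus $N_n(0,1)\gtrsim\mathcal P(r)$, which proves the claim.

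If $Z$ is a fine approximation of a self-similar Cantor set of dimension $\theta\in(0,1)$, the relaxation time grows like $\eta^\theta$ throughout this range. The three classical regimes therefore do not describe general landscapes.

## 4 Related Works

Hypocoercivity gives exponential convergence of (4) under conditions on the derivatives of $U$ (Villani, 2009; Dolbeault et al., 2015). Building on Albritton et al. (2024), Cao, Lu & Wang (2023) prove $\tau(\eta)\lesssim(1+KC_P)/\eta+\eta C_P$ when $\nabla^2U\succeq-K$, under additional growth conditions. Eberle & Lörler (2024) show that a square root is the largest possible gain. Their later work gives bounds of matching order at all frictions for convex potentials (Eberle & Lörler, 2026). These are the closest results to ours. They hold in every dimension, but do not determine the rate when the negative curvature is large.

For a fixed potential, the dependence of escape rates on friction goes back to Kramers (1940) and Mel'nikov & Meshkov (1986). Hérau, Hitrik & Sjöstrand (2011) obtain rigorous low-temperature asymptotics. Diffusion on the tree of wells is the small-noise limit of Freidlin & Wentzell (1994); see Hairer & Pavliotis (2008) for periodic Langevin dynamics. Our ladder can be viewed as a version of that tree that remains accurate at every friction.

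Several tools in the proof are borrowed. The form in Appendix A.1 is modeled on the kinetic Sobolev norm of Albritton et al. and the non-reversible Dirichlet principle of Gaudillière & Landim (2014). Velocity reversal is used spectrally by Hérau et al., and singular-value gaps are studied by Eberle & Lörler and by Xu (2026). Lemma 3 is the Carleson embedding theorem on a tree (see Arcozzi et al., 2002). The final step of Appendix A.4 is the truncation method of Maz'ya (2011).

## 5 Conclusion and Further Works

On the line, the relaxation time of the accelerated flow is determined by the conductances of its wells and by a packing count of its barriers. The wells alone decide whether square-root acceleration occurs.

These results concern the continuous flow with constant hyperparameters. They do not give an iteration bound for NAG-GS at a large fixed learning rate, where discretization can destroy acceleration even for convex objectives (Goujaud et al., 2025; Bou-Rabee, 2026). Non-separable landscapes in higher dimension are also not covered, because our proof uses the fact that position and energy determine the velocity up to its sign.

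## A Convergence Analysis: Details

We fix $\eta$ and write $\tau=\tau(\eta)$ and $B=B(\eta)$. Functions are real unless stated otherwise. The words *even* and *odd* refer to the variable $p$, and $g=g_e+g_o$ is the corresponding decomposition.

### A.1 Reduction to a static inequality

For locally Lipschitz $g$, define

$$\|\Lambda g\|_*=\sup\{\langle\psi,\Lambda g\rangle:\ \psi\in C_c^\infty,\ \|\partial_p\psi\|\le1\},\qquad \mathcal E(g)=\eta\|\partial_pg\|^2+\eta^{-1}\|\Lambda g\|_*^2 .$$

**Lemma 1.**

1. *Every bounded, locally Lipschitz $g$ satisfies $\operatorname{Var}_\rho g\le4\tau\,\mathcal E(g)$ if $\tau<\infty$. Moreover, $\tau\gtrsim1/\eta$.*
2. *If $K\ge1/\eta$ and $\operatorname{Var}_\rho g\le K\mathcal E(g)$ for all even $g\in C_c^\infty$, then $\tau\lesssim K$.*

*Proof of 1.* For $\psi\in C_c^\infty$, integration by parts gives $\langle\mathcal L\psi,g\rangle=-\langle\psi,\Lambda g\rangle-\eta\langle\partial_p\psi,\partial_pg\rangle$. Hence

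$$\langle\mathcal L\psi,g\rangle^2\le2\mathcal E(g)\,\langle-\mathcal L\psi,\psi\rangle .$$

By the core property, this extends to the domain of $\mathcal L$. Apply it to $P_s\psi$ and use $\int_0^t\langle-\mathcal LP_s\psi,P_s\psi\rangle ds\le\|\psi\|^2/2$. We obtain

$$|\langle\psi-P_t\psi,g\rangle|\le\sqrt{t\,\mathcal E(g)}\,\|\psi\|,$$

which extends to all $\psi\in L^2(\rho)$. Taking $\psi=g-\int g\,d\rho$ and $t=\tau$ proves the first claim.

Now take $g=\cos H$ and $g=\sin H$. Both satisfy $\Lambda g=0$, so their energies $\mathcal E$ sum to $\eta$. Their variances sum to

$$1-\Big|\int e^{iH}d\rho\Big|^2\ge1-\big|\mathbb E\,e^{ip^2/2}\big|^2=1-2^{-1/2}.$$

Thus $\tau\gtrsim1/\eta$.

*Proof of 2.* Let $g\in C_c^\infty$, $\bar g=g-\int g\,d\rho$ and $h=\mathcal Lg$. The Gaussian Poincaré inequality gives

$$\eta\|g_o\|^2\le\eta\|\partial_pg\|^2=-\langle\bar g,h\rangle\le\|\bar g\|\|h\|.$$

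The odd part of $\mathcal Lg=h$ reads $\Lambda g_e=\eta\,\mathcal Og_o+h_o$. Since $\langle\psi,h_o\rangle\le\|\psi_o\|\|h\|\le\|\partial_p\psi\|\|h\|$, we get $\|\Lambda g_e\|_*\le\eta\|\partial_pg_o\|+\|h\|$. Therefore $\mathcal E(g_e)\le2\|\bar g\|\|h\|+2K\|h\|^2$, and

$$\|\bar g\|^2=\operatorname{Var}_\rho g_e+\|g_o\|^2\le3K\|\bar g\|\|h\|+2K^2\|h\|^2.$$

It follows that $\|\bar g\|\le4K\|\mathcal Lg\|$. This inequality extends to all complex $g$ in the domain.

Two further facts pass from $C_c^\infty$ to the domain. First, $\eta\|g_o\|^2\le-\operatorname{Re}\langle\mathcal Lg,g\rangle$. Second, $\langle\mathcal Lg,g_e-g_o\rangle$ is real, because reversing $p$ turns $\mathcal L$ into its formal adjoint.

Let $g$ be a centered unit vector in the domain, and put $\varepsilon=\|(\mathcal L-i\omega)g\|$. If $\varepsilon\le\eta/4$, the first fact gives $\|g_o\|^2\le1/4$. The second then gives

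$$\varepsilon\ge|\operatorname{Im}\langle(\mathcal L-i\omega)g,g_e-g_o\rangle|=|\omega|\,(1-2\|g_o\|^2)\ge|\omega|/2 .$$

Thus $\|\mathcal Lg\|\le3\varepsilon$, and so $\varepsilon\ge1/(12K)$. If $\varepsilon>\eta/4$, the same bound holds because $K\ge1/\eta$. Applying (3) on the centered subspace concludes the proof. ∎

### A.2 The reversible ladder

A *ladder function* is a uniformly bounded family $F=(F_n)_{n\in\mathbb Z}$ with $F_n$ locally Lipschitz on $\Omega_n$. Put $\Delta F_n=F_{n+1}-F_n$ on $\Omega_n$, and

$$D(F)=\sum_ne^{-n}\int_{\Omega_n}\Big(\frac{|F_n'|^2}{\eta w_n}+\eta w_n|\Delta F_n|^2\Big)dx .$$

We call the two terms *horizontal* and *vertical*. The lowest rung above $x$ is $n(x)=\lfloor U(x)\rfloor+1$, and the *trace* of $F$ is $u_F(x)=F_{n(x)}(x)$. Let $K_D$ be the best constant in

$$\operatorname{Var}_\nu u_F\le K_D\,D(F).$$

**Lemma 2.** $\tau\asymp1/\eta+K_D$.

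*Proof.* On $\{p>0\}$, use the coordinates $(x,E)$ with $E=H(x,p)$. In these coordinates,

$$\Lambda=p\,\partial_x,\qquad \partial_p=p\,\partial_E,\qquad d\rho=(2\pi)^{-1/2}\,p^{-1}e^{-E}\,dx\,dE. \tag{10}$$

Write $\Pi g(x)$ for the Gaussian average of $g(x,\cdot)$.

*Upper bound.* Let $g\in C_c^\infty$ be even, and let $\tilde g(x,E)$ be its expression in the new coordinates. Fix a smooth probability density $\varphi$ supported in $(1,2)$. For $x\in\Omega_n$, set

$$F_n(x)=\int\tilde g(x,E)\,\varphi(E-n)\,dE .$$

For $E\in[n+1,n+3]$ we have $2w_n^2\le p^2\le6w_n^2$. Also $|\Delta F_n|\le\int_{n+1}^{n+3}|\partial_E\tilde g|\,dE$. Cauchy–Schwarz and (10) give

$$\sum_ne^{-n}\int_{\Omega_n}w_n|\Delta F_n|^2\lesssim\|\partial_pg\|^2 .$$

Next, take finitely many $b_n\in C_c^\infty(\Omega_n)$ and put

$$\psi=\operatorname{sgn}(p)\,e^H\sum_nb_n(x)\,\varphi(H-n).$$

This function vanishes for $p^2<2$, so it belongs to $C_c^\infty$. Its summands have disjoint supports. By (10),

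$$\langle\psi,\Lambda g\rangle=\sqrt{2/\pi}\,\sum_n\int b_nF_n',\qquad \|\partial_p\psi\|^2\lesssim\sum_ne^n\int w_nb_n^2 .$$

Taking the supremum over $(b_n)$ yields $\sum_ne^{-n}\int_{\Omega_n}|F_n'|^2/w_n\lesssim\|\Lambda g\|_*^2$. Thus $D(F)\lesssim\mathcal E(g)$.

The value $u_F(x)$ is the average of $g(x,\cdot)$ against a bounded probability density supported in $[0,\sqrt6]$. Hence $|u_F(x)-\Pi g(x)|^2$ is at most a constant times the Gaussian variance of $g(x,\cdot)$. Consequently, $\|g-u_F\|^2\lesssim\|\partial_pg\|^2$ and

$$\operatorname{Var}_\rho g\lesssim(1/\eta+K_D)\,\mathcal E(g).$$

Part 2 of Lemma 1 now gives $\tau\lesssim1/\eta+K_D$.

*Lower bound.* Given a ladder function $F$, put $\theta(s)=(1-|s|)_+$ and

$$g(x,p)=\sum_nF_n(x)\,\theta(H-n+2).$$

The $n$-th term is supported in $\{n-3\le H\le n-1\}$. On this set,

$$x\in\Omega_n,\qquad |p|\le\sqrt2\,w_n,\qquad w_n\le2+|p|.$$

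So $g$ is well defined, even, bounded and locally Lipschitz. For $n-2<H<n-1$ we have $\partial_pg=p\,\Delta F_n$. By (10), $\eta\|\partial_pg\|^2\lesssim D(F)$.

The function $\Lambda g=p\sum_nF_n'\,\theta(H-n+2)$ is odd, so it suffices to test it against odd $\psi$. By (10) and Cauchy–Schwarz,

$$\langle\psi,\Lambda g\rangle^2\lesssim\Big(\sum_ne^{-n}\int_{\Omega_n}\frac{|F_n'|^2}{w_n}\Big)\int(2+|p|)\,|p|\,\psi^2\,d\rho .$$

For odd $\psi$ we have $\|\psi\|\le\|\partial_p\psi\|$. The identity $\|p\psi\|^2=\|\psi\|^2+2\langle p\psi,\partial_p\psi\rangle$ then gives $\|p\psi\|\lesssim\|\partial_p\psi\|$. So the last integral is $\lesssim\|\partial_p\psi\|^2$, and $\mathcal E(g)\lesssim D(F)$.

For $|p|\le1$, the value $g(x,p)$ is a convex combination of $F_{n(x)+j}(x)$ with $j=1,2,3$. Hence $|g-u_F|\le\sum_{j=0}^2|\Delta F_{n(x)+j}|$ there. Average over $|p|\le1$, and use the Gaussian Poincaré inequality and $e^{-U(x)}\le e^{1-n(x)}$. This gives $\|\Pi g-u_F\|^2\lesssim D(F)/\eta$. By part 1 of Lemma 1,

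$$\operatorname{Var}_\nu u_F\lesssim(\tau+1/\eta)\,D(F)\lesssim\tau D(F).\qquad∎$$

### A.3 Lower bound in Theorem 1

**Wells.** Fix a well $I_0$ and a finite family of wells $I$ with $S(I)\subseteq S(I_0)$. All sums in this paragraph run over that family. Set

$$\Sigma=\sum_I\frac{\nu(S(I))^2}{c(I)},\qquad \delta_I=\pm\frac{\nu(S(I))}{c(I)},$$

with the plus sign exactly for light wells. Let $F_n$ be the sum of $\delta_I\mathbf 1_I$ over the wells of level at least $n$. It is locally constant on $\Omega_n$, so $D(F)=\eta\Sigma$.

Up to an additive constant, the trace is $h=\sum_I|\delta_I|\mathbf 1_{S(I)}$. This function has integral $\Sigma$ and vanishes outside $S(I_0)$, a set of mass at most $\frac12$. Therefore

$$\operatorname{Var}_\nu h\ge\tfrac12\int h^2d\nu\ge\frac{\Sigma^2}{2\nu(S(I_0))}.$$

Taking suprema gives $K_D\ge(A-1)/(2\eta)$. By Lemma 2, $\tau\gtrsim A/\eta$.

**One barrier.** Suppose $U(z)\ge n$, and let $z^+>z$ satisfy $d_n(z,z^+)=1$. Define a ladder function $G=G^{n,z}$ by

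$$G_k(s)=\begin{cases}\mathbf 1_{s>z},&k\le n,\\ \mathbf 1_{s>z}\min\{1,d_n(z,s)\},&k>n.\end{cases}$$

For $k\le n$, the function $G_k$ is locally constant on $\Omega_k$, because $z\notin\Omega_k$. For $k>n$, we have $\int|G_k'|^2/(\eta w_k)\le1$. The only nonzero vertical difference satisfies $|\Delta G_n|\le\mathbf 1_{[z,z^+]}$. Thus $D(G)\le2e^{-n}$. The trace differs from $\mathbf 1_{s>z}$ only on $[z,z^+]\cap\{U\ge n\}$, a set of mass at most $e^{-n}/\eta$.

Fix $x\le y$ and put $q=\min\{\nu(-\infty,x),\nu(y,\infty)\}$. Let $z$ maximize $U$ on $[x,y]$, and let $n_0=\lfloor U(z)\rfloor$. If $qe^{n_0}\ge2/\eta$, the trace of $G^{n_0,z}$ takes each of the values $0$ and $1$ with probability at least $q/2$. Its variance is then at least $q/4$, so $K_D\ge qe^{n_0}/8$. In either case, Lemma 2 gives

$$qe^{n_0}\lesssim\tau. \tag{11}$$

**Many barriers.** Fix a finite set of levels $n\le n_0$. At each of them, choose $N_n(x,y)$ separated points as in the definition, and discard the rightmost one. For the remaining $M_n=N_n(x,y)-1$ points, the intervals $[z,z^+]$ lie in $[x,y]$ and have disjoint interiors. Set

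$$F=\sum_{n,z}e^nG^{n,z},\qquad R'=\sum_ne^nM_n .$$

The trace is $0$ to the left of $x$ and $R'$ to the right of $y$, so its variance is at least $qR'^2/2$. The vertical energy is at most $R'$. By the triangle inequality, the horizontal energy is at most

$$\sum_ke^{-k}\Big(\sum_{n<k}e^n\sqrt{M_n}\Big)^2=\sum_k\Big(\sum_{n<k}e^{-(k-n)/2}\sqrt{e^nM_n}\Big)^2\lesssim R',$$

where the last step is Young's convolution inequality. Thus $qR'\lesssim K_D\lesssim\tau$.

Now let the set of levels exhaust $\{n\le n_0\}$. The discarded points contribute at most $2e^{n_0}$ to $R(x,y)$. With (11), this gives $qR(x,y)\lesssim\tau$, and hence $B\lesssim\tau$. ∎

### A.4 Upper bound in Theorem 1

By Lemma 2, it suffices to prove $K_D\lesssim A/\eta+B$. We begin with the estimate for wells.

**Lemma 3.** *Let $(\delta_I)$ be real numbers such that the sum $\sum_I\delta_I\mathbf 1_I$ has finitely many nonzero terms at each point. Then*

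$$\operatorname{Var}_\nu\Big(\sum_I\delta_I\mathbf 1_I\Big)\le4A\sum_Ic(I)\,\delta_I^2 .$$

*Proof.* By Fatou's lemma applied to $\operatorname{Var}_\nu h=\frac12\iint(h(x)-h(y))^2d\nu\,d\nu$, we may restrict to a finite family. Any two wells are nested or disjoint, and any two heavy wells are nested. It follows that any two sets $S(I)$ are nested or disjoint.

For $h\in L^2(\nu)$, let $h_I$ be the $\nu$-average of $|h|$ over $S(I)$, and let $h^*=\max_Ih_I\mathbf 1_{S(I)}$. For $s>0$, the maximal sets $S(I)$ with $h_I>s$ partition $\{h^*>s\}$. Applying (5) to each of them gives

$$\sum_{I:\,h_I>s}\frac{\nu(S(I))^2}{c(I)}\le A\,\nu(h^*>s).$$

Integrate against $2s\,ds$ and use Doob's inequality $\|h^*\|\le2\|h\|$. The result is

$$\sum_I\frac1{c(I)}\Big(\int_{S(I)}|h|\,d\nu\Big)^2\le4A\|h\|^2 .$$

By duality, $\|\sum_I\pm\delta_I\mathbf 1_{S(I)}\|^2\le4A\sum_Ic(I)\delta_I^2$ for any choice of signs. Each $\mathbf 1_I$ equals $\pm\mathbf 1_{S(I)}$ plus a constant, which proves the lemma. ∎

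A well $I$ of level $n$ has $d_n$-length $\eta e^nc(I)$. Call it *short* if this length is at most one, and *long* otherwise. A well that contains a long well is long. Let $k(x)$ be the lowest level of a long well containing $x$. It is finite, since the wells containing $x$ exhaust $\mathbb R$.

**Lemma 4.** *Suppose that no short well contains both $x$ and $y$, where $x\le y$. Then $e^{k(s)}\le eR(x,y)$ for all $s\in[x,y]$, and every ladder function satisfies*

$$|F_{k(x)}(x)-F_{k(y)}(y)|^2\lesssim R(x,y)\,D(F).$$

*Proof. Covering.* Let $Z_n=\{s\in[x,y]:k(s)\ge n\}$. If $s\in Z_n$, then either $U(s)\ge n-1$, or $s$ lies in a short well of level $n-1$. In the second case, the hypothesis forces an endpoint of that well to lie in $[x,y]$. In both cases, $s$ is within $d_{n-1}$-distance one of $[x,y]\cap\{U\ge n-1\}$.

In particular, $N_{k(s)-1}(x,y)\ge1$, which is the first claim. Moreover, take a largest separated subset of $[x,y]\cap\{U\ge n-1\}$. Since $d_n\le\sqrt2\,d_{n-1}$, the $N_{n-1}(x,y)$ balls of $d_n$-radius $3$ around its points cover $Z_n$.

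*Cells.* Cut each long well of level $n$ into finitely many *cells*: intervals of $d_n$-length in $[\frac12,1]$, closed relative to the well, with disjoint interiors. Write $n_J$ for the level of a cell $J$. Let $\mathcal C$ consist of the cells $J$ within $d_{n_J}$-distance one of $Z_{n_J}$.

A cell of level $n$ in $\mathcal C$ lies within $d_n$-distance $5$ of one of the centers above. There are therefore at most $20N_{n-1}(x,y)$ such cells, and

$$\sum_{J\in\mathcal C}e^{n_J}\lesssim R(x,y).$$

For a cell $J$ of level $n$, let $\mathcal V(J)=F_n(J)\cup F_{n+1}(J)\subset\mathbb R$. Its diameter is at most $\operatorname{osc}_JF_n+\operatorname{osc}_JF_{n+1}+\inf_J|\Delta F_n|$. As $\int_J\eta w_n\in[\frac12,1]$, Cauchy–Schwarz gives

$$(\operatorname{diam}\mathcal V(J))^2\lesssim\int_J\Big(\frac{|F_n'|^2+|F_{n+1}'|^2}{\eta w_n}+\eta w_n|\Delta F_n|^2\Big).$$

Thus $\sum_Je^{-n_J}(\operatorname{diam}\mathcal V(J))^2\lesssim D(F)$. A second application of Cauchy–Schwarz yields

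$$\sum_{J\in\mathcal C}\operatorname{diam}\mathcal V(J)\lesssim\sqrt{R(x,y)D(F)}. \tag{12}$$

*Connectedness.* Call two cells of $\mathcal C$ equivalent if they are joined by a finite chain in $\mathcal C$ whose consecutive sets $\mathcal V$ intersect. For $s\in[x,y]$, choose a cell $J_s$ of level $k(s)$ containing $s$. It belongs to $\mathcal C$.

Let $s'\in[x,y]$ be so close to $s$ that it lies in the same well of level $k(s)$ and $d_{k(s)}(s,s')\le1$. Then $k(s')\le k(s)$. For each $n\le k(s)$ we have $s\in Z_n$, so every cell of level $n$ that meets the segment between $s$ and $s'$ belongs to $\mathcal C$.

Starting from $J_{s'}$, climb through cells containing $s'$ up to level $k(s)$. Consecutive cells, of levels $n$ and $n+1$, share the value $F_{n+1}(s')$. Then move along level $k(s)$ to $J_s$, through cells with common endpoints. This shows that $J_{s'}$ is equivalent to $J_s$.

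The class of $J_s$ is thus locally constant on $[x,y]$, and hence constant. Join $J_x$ to $J_y$ by a chain without repetitions and apply (12). ∎

**Decomposition of the trace.** Fix $F$ with $D(F)<\infty$. For a short well $I$ of level $n$, let $D_I$ be the contribution of $I$ to the $n$-th term of $D(F)$. Choose $z_I\in I$ at which $|\Delta F_n|^2$ is at most its $w_n$-weighted average over $I$, and put $m_I=F_{n+1}(z_I)$. Since $\eta e^nc(I)\le1$, Cauchy–Schwarz gives

$$\sup_I|F_n-m_I|^2\le2(\operatorname{osc}_IF_n)^2+2|\Delta F_n(z_I)|^2\le\frac{2D_I}{\eta\,c(I)}. \tag{13}$$

Let $I^+$ be the well of level $n+1$ containing $I$. Define three objects:

- $r(x)=u_F(x)-m_I$ if the well $I$ of level $n(x)$ containing $x$ is short, and $r(x)=0$ otherwise;
- $\delta_I=m_I-m_{I^+}$ if $I^+$ is short, and $\delta_I=0$ otherwise;
- $h(x)=m_I$ if $x$ lies in a maximal short well $I$, and $h(x)=u_F(x)$ if $x$ lies in no short well.

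Telescoping along the finitely many short wells containing $x$ gives

$$u_F=r+\sum_I\delta_I\mathbf 1_I+h. \tag{14}$$

**The first two terms.** Where $n(x)=n$, we have $e^{-U(x)}\le e^{1-n}$. Also $e^{-n}|I|\le c(I)$. So (13) gives $\int r^2d\nu\le2eD(F)/\eta$.

The number $m_I$ is a value of $F_{n+1}$ on $I^+$. If $I^+$ is short, (13) therefore gives $\delta_I^2\le2D_{I^+}/(\eta c(I^+))$. The wells with a common parent $I^+$ have total conductance at most $e\,c(I^+)$. Hence $\sum_Ic(I)\delta_I^2\le2eD(F)/\eta$. By Lemma 3, the second term of (14) has variance $\lesssim AD(F)/\eta$.

**The third term.** If $x$ lies in no short well, then $h(x)=F_{k(x)}(x)$. If it lies in a maximal short well $I$, then $I$ has level $k(x)-1$ and $h(x)=F_{k(x)}(z_I)$. In that case Cauchy–Schwarz gives

$$|h(x)-F_{k(x)}(x)|^2\le\sqrt2\,e^{k(x)}D(F).$$

Moreover, $h$ is constant on each short well. Together with Lemma 4, these facts show that

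$$|h(x)-h(y)|^2\lesssim R(x,y)\,D(F)\qquad\text{for all }x\le y. \tag{15}$$

The proof of (15) did not use how the points $z_I$ were chosen. Keeping these points fixed, we may thus replace $(F,h)$ in (15) by $(\Phi\circ F,\Phi\circ h)$ for any Lipschitz function $\Phi$.

Subtract a constant from $F$ so that $h(m)=0$. For $j\in\mathbb Z$, take $\Phi_j(s)=\min\{(|s|-2^j)_+,2^j\}$. If $y\ge m$ and $|h(y)|\ge2^{j+1}$, then (15) and (6) give

$$4^j\,\nu(y,\infty)\lesssim B\,D(\Phi_j\circ F).$$

The set $\{y:\nu(y,\infty)\le q\}$ has mass at most $q$. The same reasoning applies to the left of $m$, so

$$4^j\,\nu(|h|\ge2^{j+1})\lesssim B\,D(\Phi_j\circ F).$$

Since $\sum_j|\Phi_j(s)-\Phi_j(s')|\le|s-s'|$, we have $\sum_jD(\Phi_j\circ F)\le D(F)$. Summing over $j$ yields $\int h^2d\nu\lesssim B\,D(F)$.

Inserting the three estimates into (14) gives $K_D\lesssim A/\eta+B$. This completes the proof of Theorem 1. ∎

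### A.5 Proof of Theorem 2

**Lemma 5.** *Inequality (9) holds for every integer $n_0$. In particular, $a\le A\lesssim a^2$.*

*Proof.* Keeping only the term $I'=I$ in (5) gives $a\le A$. For the upper bound, fix $S=S(I_0)$ and consider the wells with $S(I)\subseteq S$.

At a single level, the sets $S(I)$ cover each point at most twice. So the levels $n\le n_0$ contribute at most $2\nu(S)\sum_{n\le n_0}a_n$ to the sum in (5).

For the higher levels, put $b=1+\sup_{n>n_0}a_n$. Each term is at most $b^2c(I)$. We use the elementary bound

$$\sum_{n>U(x)}e^{-n}w_n(x)\lesssim e^{-U(x)}. \tag{16}$$

The light wells lie in $S$, so by (16) they contribute $\lesssim b^2\nu(S)$.

The heavy wells, if there are any, form a chain $I_n\subset I_{n+1}\subset\cdots$ indexed by level. Split $c(I_k)=c_k'+c_k''$, where $c_k'=e^{-k}\int_{I_n}w_k$. Since $I_k\setminus I_n\subseteq S$, (16) gives $\sum_kc_k''\lesssim\nu(S)$. Also $c_{k+1}'\le(\sqrt2/e)\,c_k'$. The term of $I_k$ is at most

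$$b^2c_k''+\min\{\nu(S)^2/c_k',\ b^2c_k'\}.$$

Splitting the sum of these minima at $c_k'=\nu(S)/b$ bounds it by two geometric series, with total $\lesssim b\,\nu(S)$. This proves (9). Taking $n_0\le\min U$ gives $A\lesssim a^2$. ∎

**Lower bounds.** On $\{U\ge n\}$ we have $w_n=1$. The unit $d_n$-balls around a largest separated set cover $[x,y]\cap\{U\ge n\}$. Hence

$$N_n(x,y)\ge\tfrac\eta2\,\big|[x,y]\cap\{U\ge n\}\big|.$$

It follows that $R(x,y)\gtrsim\eta\int_x^ye^U$, and (2) gives $B\gtrsim\eta C_P$. Theorem 1 now yields the lower bound in (7). Minimizing over $\eta$ gives the lower bound in (8).

**Two elementary estimates.** For the upper bounds, assume that $a$ and $C_P$ are finite. Put $\lambda=\sqrt{C_P}$ and $\bar\nu(s)=\nu(s,\infty)$.

For $s\ge m$, apply the Poincaré inequality to the function that rises linearly from $0$ to $1$ on $[s,s+2\lambda]$ and is constant elsewhere. Its variance is at least $\bar\nu(s+2\lambda)/2$, so $\bar\nu(s+2\lambda)\le\bar\nu(s)/3$. Iterating,

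$$\bar\nu(s+r)\le3\,\bar\nu(s)\,e^{-r/(2\lambda)},\qquad s\ge m,\ r\ge0. \tag{17}$$

Next, for $\xi\ge1$ we have $w_n^2\le1+\log\xi+e^{n-U}/\xi$. Thus every interval $J$ satisfies

$$\int_Jw_n\le|J|\sqrt{1+\log\xi}+e^n\nu(J)/\xi. \tag{18}$$

**Height of a barrier.** We claim that there is $Y\asymp a\ell^{3/2}$, with $Y\ge1$, such that

$$e^n\bar\nu(s)\le Y\lambda\qquad\text{whenever }s\ge m\text{ and }U(s)\ge n. \tag{19}$$

Put $\xi=e^n\bar\nu(s)/\lambda$. We may assume $\xi\ge6$. The window $(s,s+2\lambda)$ has mass at least $\frac23\xi\lambda e^{-n}$. Its part where $U\ge n$ has mass at most $2\lambda e^{-n}$. So the wells of level $n$ that meet the window have total mass at least $\xi\lambda e^{-n}/3$. They lie to the right of $s$, and are therefore light.

If one of these wells extends to $s+r$ with $r>3\lambda$, it contains $(s+r-\lambda,s+r)$. That interval has mass at least $\lambda e^{-n}$, so (17) gives $r\le\lambda+2\lambda\log(3\xi)$. All these wells thus lie in an interval $J\subset(s,\infty)$ with $|J|\lesssim\lambda(1+\log\xi)$. By the definition of $a$ and (18),

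$$\frac{\xi\lambda}3\le a\int_Jw_n\lesssim a\lambda\,(1+\log\xi)^{3/2}.$$

This gives first $\xi\lesssim a^2$, and then $\xi\lesssim a\ell^{3/2}$, proving (19).

**Number of barriers.** Fix $y\ge m$ and a level $n$ with $N_n(m,y)\ge1$. Let $s$ be the leftmost point of $[m,y]\cap\{U\ge n\}$. By (19),

$$j_n:=\log\frac{Y\lambda}{e^n\bar\nu(y)}\ \ge\ \log\frac{\bar\nu(s)}{\bar\nu(y)}\ \ge\ 0.$$

By (17), $y-s\lesssim\lambda(1+j_n)$. Using (18) with $\xi=Y$, and (19) once more,

$$N_n(m,y)\le1+\eta\int_s^yw_n\lesssim1+\eta\lambda\,(1+j_n)\sqrt\ell .$$

The numbers $j_n$ are nonnegative and spaced one apart. Therefore

$$\bar\nu(y)R(m,y)\lesssim Y\lambda\sum_ne^{-j_n}\big(1+\eta\lambda(1+j_n)\sqrt\ell\,\big)\lesssim Y\lambda\,\big(1+\eta\lambda\sqrt\ell\,\big).$$

The same bound holds to the left of $m$. The quantity $R$ increases with the interval and is subadditive when an interval is split at $m$. Hence

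$$B\lesssim a\ell^{3/2}\lambda+a\ell^2\eta\lambda^2 .$$

Theorem 1 gives the upper bound in (7). Choosing $\eta=1/(\lambda\sqrt\ell)$ and using $a\le A$ gives the upper bound in (8). Section 3.2 shows that both bounds in (8) are sharp. ∎
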